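# Asymptotic Expansions of Pointsets for Perturbed Gaussian Densities in Several Dimensions

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 65C10; 11K38; 41A60.
Keywords: Random Number Generation; Asymptotic Expansions; Discrepancy.

**Abstract**

A first order expansion $x+\varepsilon v(x)$ turns one pointset into a sample for every member of a family of densities $f(x;\varepsilon)$. We ask how small its discrepancy can be in dimension $d\ge2$. The densities are Gaussians perturbed to first order by a factor $1+\varepsilon P(x)$, where the polynomial $P$ is not a sum of univariate polynomials.

Let $\kappa(v)$ be the supremum of all $\kappa$ for which $N$ points, chosen independently of $\varepsilon$, give discrepancy $O(N^{-\kappa}+\varepsilon^2)$ for all $\varepsilon\in[0,1]$. We prove that the maximum of $\kappa(v)$ over all locally Lipschitz fields $v$ is exactly $4d/(4d+1)$. We also compute $\kappa(v)$ for two classes of polynomial fields. If the first order term need not be a Lipschitz function of the point, an explicit construction reaches the exponent $1$. For a three–dimensional Chapman–Enskog density the exponents $8/9$, $10/11$, $12/13$ and $1$ all occur.

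## 1 Introduction

Monte–Carlo codes often need samples from a density $f(x;\varepsilon)$ for many values of a small parameter. Struckmeier [11] proposed to expand the points themselves: one computes $x^{(0)}$ and $x^{(1)}$ once and uses $x^{(0)}+\varepsilon x^{(1)}$ for every $\varepsilon$. On the real line he obtains $x^{(1)}=v(x^{(0)})$ from the inversion principle. He shows that, for a fixed number $N$ of points, this increases the discrepancy by only $o(\varepsilon)$. The velocity distributions of gas dynamics which motivate the method live in $\mathbb R^3$, so it is natural to ask what the expansion costs in several dimensions.

A simple example shows the difficulty. Let

$$f(x;\varepsilon)=\frac1\pi\exp\left(-(x_1-\varepsilon x_2)^2-x_2^2\right),\qquad v(x)=(x_2,0).$$

The map $x\mapsto x+\varepsilon v(x)$ carries $f(\cdot;0)$ exactly to $f(\cdot;\varepsilon)$. However, the preimage of a quadrant is a wedge with one side that turns as $\varepsilon$ varies, and one pointset has to serve all these wedges. We shall see that in this example a bound $O(N^{-\kappa}+\varepsilon^2)$ for the discrepancy is possible if $\kappa<8/9$ and impossible if $\kappa>8/9$.

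In general we consider Gaussian densities on $\mathbb R^d$, $d\ge2$, whose first order perturbation is a polynomial factor that is not a sum of univariate polynomials. The results are the following.

1) The best exponent $\kappa$ over all locally Lipschitz fields and all pointsets is $4d/(4d+1)$, and a smooth field reaches it (Theorem 6).

2) A polynomial field which reproduces the perturbation to first order has exponent at least $8/9$. If its components are sums of univariate polynomials, the exponent is an explicit function of the orders of their critical points (Theorem 7).

3) If $x^{(1)}$ is instead taken from a suitable discrete set of velocities, the discrepancy is $O(N^{-1}(\log N)^{d-1}(\log\log N)^d+\varepsilon^2)$ (Theorem 8).

The exponents are suprema, so the lower bounds leave factors $N^{o(1)}$ undetermined.

For a single measure, Aistleitner, Bilyk and Nikolov [1] obtain discrepancy $O(N^{-1}(\log N)^{d-1/2})$, but their points depend on the measure. For transformed points, the classical estimate of Hlawka and Mück [7] gives only the $d$–th root of the original discrepancy.

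The closest earlier results concern Lebesgue measure in the plane. Building on Brandolini and Travaglini [6], Bilyk and Mastrianni [5] proved that rectangles rotated within a small interval of angles have counting error at least $cN^{1/5}$. Beretti [4] showed that this order is sharp in the quadratic mean. The same phenomenon lies behind our exponent $8/9$.

We take two ideas from these papers: averaging the positive kernels of Cassels and Montgomery [8] over directions, and placing the points on few lines. We also use the subgaussian transference principle of Bansal and Jiang [3]. The new ingredients are a packing inequality for arbitrary planar pointsets (Lemma 2), a rounding of the Gaussian onto hypersurfaces adapted to a nonlinear field (Theorem 5), and the construction of an optimal field.

Section 2 fixes the notation. Section 3 contains the results and their proofs, and Section 4 treats the Chapman–Enskog density.

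## 2 Basic Notations

<u>Densities and discrepancy</u>

Let $d\ge2$, $a_0(x)=\pi^{-d/2}e^{-|x|^2}$ and $a_1=Pa_0$, where $P$ is a polynomial. Throughout, $f_\varepsilon=f(\cdot;\varepsilon)$, $0\le\varepsilon\le1$, are probability densities on $\mathbb R^d$ with

$$\|f_\varepsilon-a_0-\varepsilon a_1\|_{L^1}\le C\varepsilon^2. \tag{1}$$

In particular $\int a_1=0$. We call $P$ *coupled* if it is not of the form $\sum_jP_j(x_j)$.

Inequalities between vectors are meant coordinatewise. We put

$$G_\varepsilon(t)=\int_{x\le t}(a_0+\varepsilon a_1)\,dx,\qquad D(\mu,\nu)=\sup_{t\in\mathbb R^d}|(\mu-\nu)\{x\le t\}|,$$

and identify a density with its measure. A *box* is a product of intervals, which may be unbounded or single points.

The letter $X$ denotes a random vector with density $a_0$. When an index $j$ is fixed we write $x=(x_j,x')$, and $\gamma'$ is the law of $X'$. We use $e(t)=e^{2\pi it}$ and $\hat\varphi(\xi)=\int\varphi(x)e(-\xi\cdot x)\,dx$.

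Constants $c,C>0$ never depend on $N$, $\varepsilon$ or $t$. **The notation $A\lesssim B$ means $A\le C(\log N)^CB$.**

**Definition 1** *For a field $v:\mathbb R^d\to\mathbb R^d$ and points $x^1,\dots,x^N$ let*

$$\bar\mu_N^\varepsilon=\frac1N\sum_{i=1}^N\delta_{x^i+\varepsilon v(x^i)}.$$

*A number $\kappa\ge0$ is attainable for $v$ if there is a constant $C$ such that for every $N$ some points $x^1,\dots,x^N$ satisfy*

$$D(f_\varepsilon,\bar\mu_N^\varepsilon)\le C(N^{-\kappa}+\varepsilon^2)\qquad\forall\,\varepsilon\in[0,1]. \tag{2}$$

*The supremum of the attainable numbers is the exponent $\kappa(v)$.*

<u>Correctors</u>

**Definition 2** *A corrector is a smooth field $v$, with all derivatives of at most polynomial growth, such that $\operatorname{div}(a_0v)=-a_1$. Equivalently,*

$$\mathcal Lv:=2x\cdot v-\operatorname{div}v=P .$$

Suppose that $q$ is smooth with derivatives of polynomial growth and $\int qa_0=0$. The standard solution of $\mathcal Lw=q$ is

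$$w(x)=\frac12\int_0^1\mathbb E\,(\nabla q)\big(\theta x+\sqrt{1-\theta^2}\,X\big)\,d\theta . \tag{3}$$

Indeed, $q_\theta(x)=\mathbb E\,q(\theta x+\sqrt{1-\theta^2}X)$ satisfies the Ornstein–Uhlenbeck equation $\mathcal L\nabla q_\theta=2\theta\,\partial_\theta q_\theta$, with $q_0=0$ and $q_1=q$. Taking $q=P$ shows that polynomial correctors exist.

**Lemma 1** *If $v$ is a corrector, then for all Borel sets $B$*

$$\Big|\mathbb P(X+\varepsilon v(X)\in B)-\int_B(a_0+\varepsilon a_1)\,dx\Big|\le C\varepsilon^2 .$$

**Proof**
We may assume that $\varepsilon$ is small. For a suitable $c$ we have $\varepsilon(|v|+\|Dv\|)\le1/2$ on the ball $K=\{|x|\le\varepsilon^{-c}\}$. Hence $T=\mathrm{id}+\varepsilon v$ is injective on $K$ with positive Jacobian, and $T(K)\supset\frac12K$. Put

$$J(\theta,x)=(a_0+\theta a_1)(x+\theta v(x))\,\det(I+\theta Dv(x)).$$

Then $J(0,x)=a_0(x)$ and $\partial_\theta J(0,x)=0$. Moreover $|\partial_\theta^2J|\le Ce^{-|x|^2/2}$ for $x\in K$ and $0\le\theta\le\varepsilon$. Integrate $J(\varepsilon,x)-a_0(x)$ over $K\cap T^{-1}B$ and change variables. The tails outside $\frac12K$ contribute $O(\varepsilon^2)$. ■

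**Remark 1** If $P$ is not coupled, (3) gives a polynomial corrector with $v_j=v_j(x_j)$. The sets $\{x+\varepsilon v(x)\le t\}$ are then unions of boundedly many boxes, and Lemma 1 applied with any low discrepancy pointset for $a_0$ gives $\kappa(v)=1$. No larger exponent is possible, because $N$ points have discrepancy at least $1/(2N)$.

<u>Three known results</u>

**Theorem 1** [2] *For vectors $u_1,\dots,u_n$ of Euclidean length at most $1$ there are random signs $\chi_i$ such that $\mathbb E\exp\langle\xi,\sum\chi_iu_i\rangle\le\exp(C|\xi|^2)$ for all $\xi$, with an absolute constant $C$.*

**Theorem 2** (Yomdin, see [13, Chapter 1]) *For a polynomial $W$ on $\mathbb R^n$, the set $\{W(x):|x|\le R,\ |\nabla W(x)|\le g\}$ can be covered by $C(n,\deg W)$ intervals of length $gR$.*

**Theorem 3** (van der Corput, see [10, Chapter VIII]) *Let $p$ be real and smooth with $|p^{(r)}|\ge g>0$ on an interval $I$. If $r=1$, assume also that $p'$ is monotone. Then $|\int_Ie(\lambda p(x))e^{-x^2}dx|\le C_r(g|\lambda|)^{-1/r}$.*

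## 3 First Order Expansions

<u>Lower bounds</u>

Plot one coordinate of each point against the corresponding coordinate of its velocity. Varying $\varepsilon$ amounts to projecting this planar set in a limited range of directions. The next lemma shows that, if all these projections are evenly distributed, the planar set has few well separated points.

**Lemma 2** *Let $p_i=(y_i,w_i)\in\mathbb R^2$, $i=1,\dots,N$, and $\Delta\ge1$. Suppose that for each $\theta\in[0,1]$ the function*

$$Z_\theta(t)=\#\{i:y_i+\theta w_i\le t\}$$

*differs on $[-3,3]$ by at most $\Delta$ from an affine function $\ell_\theta$. Suppose also that $K$ of the points lie in $[-1,1]^2$ and have mutual distances at least $\delta\in(0,1]$. Then for every $\zeta>0$*

$$K\delta\le C_\zeta N^\zeta\Delta^2 .$$

**Proof**
We may assume $K\ge1$ and $\Delta\le N$. Constants may depend on $\zeta$.

*Step 1: points with comparable neighbourhoods.* Put $L=\lceil\log_2N\rceil+1$, $r=\delta/(3L)$ and $n_i=\#\{l:|p_l-p_i|\le r\}$. Around one of the $K$ points, let $b_m$ count the points in the closed disc of radius $mr$. Since $b_0\ge1$ and $b_L<2^L$, we have $b_{m+1}\le2b_m$ for some $m<L$. The sum of $1/n_i$ over the disc of radius $mr$ is then at least $1/2$.

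The $K$ discs obtained in this way are disjoint and lie in $[-\frac43,\frac43]^2$. Sorting their points by the dyadic size of $n_i$, we find a set $S$ of indices and a number $n\le2N$ with

$$n_i\le n\quad(i\in S),\qquad |S|\ge\frac{nK}{4L}. \tag{4}$$

*Step 2: a positive kernel.* Fix an even Schwartz function $\varphi\ge0$ with $\varphi(0)=1$, $\hat\varphi\ge0$ and $\operatorname{supp}\hat\varphi\subset[-1,1]$. Fix also an even smooth function $0\le\omega\le1$ which equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Let $\lambda=N^{\zeta/2}/r$ and $\Lambda=C_0n\lambda$, where $C_0\ge4$ is chosen below. Define

$$k(y,w)=3\int_{1/3}^{2/3}\Lambda\varphi(\Lambda(y+\sigma w))\,\varphi(\lambda w)\,d\sigma .$$

Both $k$ and

$$\hat k(\alpha,\beta)=\frac3\lambda\,\hat\varphi\Big(\frac\alpha\Lambda\Big)\int_{1/3}^{2/3}\hat\varphi\Big(\frac{\beta-\sigma\alpha}\lambda\Big)d\sigma$$

are non–negative. With $E(\xi)=\sum_{i\in S}e(-\xi\cdot p_i)$ we therefore have

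$$\Sigma:=\sum_{i\in S}\sum_{l=1}^Nk(p_l-p_i)\ge|S|\Lambda,\qquad\int\hat k\,|E|^2\le\Sigma. \tag{5}$$

Write $k=k_0+k_1$, where $\hat k_0=\omega(\alpha/\lambda)\hat k$. The kernel $k_0$ arises from $k$ on replacing $\Lambda\varphi(\Lambda\,\cdot)$ by the function with Fourier transform $\omega(\alpha/\lambda)\hat\varphi(\alpha/\Lambda)$. Hence $|k_0(p)|\le C_m\lambda(1+\lambda|p|)^{-m}$ for every $m$, uniformly in $\Lambda\ge\lambda$.

Since $\lambda r=N^{\zeta/2}$, (4) gives $\sum_l|k_0(p_l-p_i)|\le Cn\lambda$ for $i\in S$. We choose $C_0$ so that this is at most $\Lambda/2$. Then

$$\sum_{i\in S}\sum_{l=1}^Nk_1(p_l-p_i)\ge\Sigma/2. \tag{6}$$

*Step 3: projections.* On the support of $\hat k_1$ we have $3\lambda\le|\alpha|\le\Lambda$ and $\beta/\alpha\in[0,1]$. The substitution $\beta=\theta\alpha$ gives $k_1(y,w)=\int_0^1h_\theta(y+\theta w)\,d\theta$, where

$$\hat h_\theta(\alpha)=|\alpha|\,\hat k_1(\alpha,\theta\alpha)=3\Big(1-\omega\Big(\frac\alpha\lambda\Big)\Big)\hat\varphi\Big(\frac\alpha\Lambda\Big)\int_{(\theta-2/3)|\alpha|/\lambda}^{(\theta-1/3)|\alpha|/\lambda}\hat\varphi .$$

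Thus $0\le\hat h_\theta\le3$ and $|\partial_\alpha^m\hat h_\theta|\le C_m\lambda^{-m}$. It follows that $|h_\theta'(t)|\le C_m\Lambda^2(\lambda|t|)^{-m}$.

Put $u_\theta(t)=\sum_{i\in S}h_\theta(t-y_i-\theta w_i)$. This function has integral zero, so the left side of (6) is the integral over $\theta\in[0,1]$ of

$$\int u_\theta\,dZ_\theta=-\int u_\theta'(t)\,(Z_\theta-\ell_\theta)(t)\,dt .$$

For $|t|\ge3$ we have $|Z_\theta-\ell_\theta|\le CN|t|$, and $|t-y_i-\theta w_i|\ge|t|/9$ for $i\in S$. This range contributes at most $C_mN^4\lambda^{2-m}$, which is bounded if $m$ is large. The range $|t|\le3$ contributes at most $\sqrt6\,\Delta\|u_\theta'\|_2$. By Plancherel's theorem and (5),

$$\int_0^1\|u_\theta'\|_2^2\,d\theta\le12\pi^2\Lambda^2\int\hat k_1|E|^2\le12\pi^2\Lambda^2\Sigma .$$

Hence $\Sigma\le C\Delta\Lambda\Sigma^{1/2}+C$, and so $\Sigma\le C\Delta^2\Lambda^2$. Now (5) gives $|S|\le C\Delta^2n\lambda$, and (4) gives $K\le CL^2N^{\zeta/2}\Delta^2/\delta$. ■

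**Theorem 4** *Let $v$ be locally Lipschitz and $s\ge2$. Suppose there are an index $j$, a number $a$, an interval $J$ of positive length and $c>0$ such that, for all $w\in J$ and $0<\delta<c$, the set*

$$\{x'\in\mathbb R^{d-1}:|x'|\le1/c,\ |v_j(a,x')-w|\le\delta\}$$

*contains a box of volume at least $c\delta^{s-1}$. Then $\kappa(v)\le 4s/(4s+1)$.*

**Proof**
Suppose that (2) holds with $0<\kappa<1$. Let $N$ be large and $\eta=N^{-\kappa/2}$. We may assume $|J|\le1$. With $w_0$ the midpoint of $J$, put

$$y_i=(x^i_j-a)/\eta,\qquad w_i=v_j(x^i)-w_0 .$$

For $\varepsilon=\theta\eta$, the inequality $y_i+\theta w_i\le t$ means $x_j^i+\varepsilon v_j(x^i)\le a+\eta(t+\theta w_0)$. The $j$–th marginal of $G_\varepsilon$ has a bounded second derivative. By (1) and (2), the first hypothesis of Lemma 2 therefore holds with $\Delta=CN\eta^2$.

By (2) at $\varepsilon=0$, every box of Gaussian measure greater than $C\eta^2$ contains one of the points. Let $\delta=C_1\eta^{1/s}$ with $C_1$ large. Take $|y|\le1/2$ and $w\in J$, and let $B$ be the box of the hypothesis. The box $\{|x_j-a-\eta y|\le\eta\delta\}\times B$ has measure at least $c'C_1^s\eta^2$, so it contains a point $x^i$. For this point

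$$|y_i-y|\le\delta,\qquad|w_i-(w-w_0)|\le\delta+C\eta\le2\delta .$$

Letting $(y,w)$ run through a grid of mesh $5\delta$, we obtain $K\ge c'\delta^{-2}$ points in $[-1,1]^2$ at mutual distances at least $\delta$. Lemma 2 gives $\eta^{-1/s}\le C_\zeta N^{2+\zeta}\eta^4$ for every $\zeta>0$. Hence $\frac\kappa2(4+\frac1s)\le2$. ■

<u>Upper bounds</u>

For $s\ge2$ and large $N$ we put

$$\eta=N^{-2s/(4s+1)},\qquad M=\eta^{-1/s},\qquad R=\log N,\qquad Q=[-R,R]^{d-1}.$$

These choices give

$$\sqrt M/N=\eta^2,\qquad N^{-1/2}\le\eta. \tag{7}$$

**Definition 3** *A corrector has oscillation order $s$ if the following holds uniformly for large $N$, all $j$ and all $|a|\le R+1$, with $W=v_j(a,\cdot)$. The cube $Q$ has a partition into $\lesssim1$ Borel sets $\Omega$, each with a number $g\in[\eta,1]$, such that*

*1) $W(\Omega)$ lies in an interval of length $\lesssim g$;*

*2) if $g>\eta$, then $\big|\int_{\Omega\cap B}e(\lambda W)\,d\gamma'\big|\lesssim g^{-1}|\lambda|^{1-s}$ for all boxes $B$ and all $|\lambda|\ge1$.*

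**Theorem 5** *If a corrector $v$ has oscillation order $s\ge2$, then for every $N\ge3$ there are points with*

$$D(f_\varepsilon,\bar\mu_N^\varepsilon)\le C\big(N^{-4s/(4s+1)}(\log N)^C+\varepsilon^2\big)\qquad\forall\,\varepsilon\in[0,1].$$

The proof first rounds the Gaussian so that, at the fictitious parameter $\varepsilon=-\eta$, each coordinate lies on a grid. It then selects $N$ points from the rounded measure. We need one lemma for each step.

Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\psi(y+l)=1$. For $n\in\mathbb N$ and $w\in\mathbb R$, both

$$\rho=\psi(y)\,dy\qquad\text{and}\qquad\rho_{n,w}=\frac1n\sum_{y\in w+\mathbb Z/n}\psi(y)\,\delta_y$$

are probability measures.

**Lemma 3** *Let $W,\Omega,g$ be as in Definition 3 and $n=\lceil M/g\rceil$. Then, uniformly in $\theta\ge0$, $u\in\mathbb R$ and boxes $B$,*

$$\Big|\int_{\Omega\cap B}(\rho_{n,W(x')}-\rho)\big((-\infty,u-\theta W(x')]\big)\,d\gamma'(x')\Big|\lesssim\eta .$$

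**Proof**
The integrand is the error of a Riemann sum and is $O(1/n)$. This settles the case $g=\eta$.

Let $g>\eta$. The function $w\mapsto(\rho_{n,w}-\rho)((-\infty,b])$ has period $1/n$, and its variation over a period is bounded uniformly in $b$. Its Fourier series is

$$\sum_{k\ne0}c_k(b)\,e(-knw),\qquad c_k(b)=\int_{-\infty}^b\psi(y)e(kny)\,dy=\int\frac{\hat\psi(\xi)\,e((\xi+kn)b)}{2\pi i(\xi+kn)}\,d\xi .$$

The last integrand is regular because $\hat\psi$ vanishes at the non–zero integers. The series converges boundedly to the function unless $b-w\in\mathbb Z/n$.

We insert $w=W$ and $b=u-\theta W$. Only countably many values of $W$ are exceptional. They correspond to a null set, since by property 2) the image of $\gamma'|_\Omega$ under $W$ has no atoms. So we may integrate term by term.

By the rapid decay of $\hat\psi$ and $\hat\psi'$, the range $|\xi|>|k|n/2$ contributes $O((|k|n)^{-s})$ to the $k$–th term. In the remaining range $|\xi+kn|\ge|k|n/2$, and $W$ appears with frequency $\lambda=-kn-\theta(\xi+kn)$. Since $\theta\ge0$, we have $|\lambda|\ge|k|n$. By property 2) the $k$–th term is therefore $\lesssim g^{-1}(|k|n)^{-s}$. The sum over $k$ is $\lesssim g^{-1}n^{-s}\le M^{-s}=\eta$. ■

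The second lemma is a form of subgaussian transference [3]. We include a proof because we need it for general measures.

**Lemma 4** *Let $\nu$ be a probability measure carried by a Borel set $T\subset\mathbb R^q$, and let $\mathcal S$ be the class of intersections of at most $2q$ half–spaces. There are $N$ points in $T$ whose empirical measure $\nu_N$ has the following property. Suppose that, within $T$, a set $S\in\mathcal S$ is the disjoint union of $m$ boxes and of a remainder covered by at most $q^2$ boxes of total measure $p$. Then*

$$|\nu_N(S)-\nu(S)|\lesssim\frac{(1+m+Np)^{1/2}}N,$$

*with constants depending only on $q$.*

**Proof**
The class $\mathcal S$ contains all boxes and cuts out polynomially many subsets of a finite set. By the Vapnik–Chervonenkis inequality [12], there are $2^kN$ points in $T$, with $N\le2^k<2N$, whose error on $\mathcal S$ is $\lesssim1/N$. We halve this family $k$ times.

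Suppose $n$ points are left. Rank them in each coordinate, breaking ties arbitrarily. Call a subset canonical if it is obtained by restricting each of the $q$ ranks to a dyadic interval. Each point lies in $\lesssim1$ canonical sets, and the points in any box form a disjoint union of $\lesssim1$ canonical sets.

Apply Theorem 1 to the rescaled incidence vectors of the points with respect to the canonical sets and the singletons. If a subset is the disjoint union of $m$ boxes and $b$ further points, its signed sum is subgaussian with variance parameter $\lesssim m+b$. For each subset cut out by $\mathcal S$ choose a decomposition with $m+b$ minimal. A union bound gives signs for which all these sums are $\lesssim(m+b)^{1/2}$.

Since $\mathbb R^q$ is a box, changing $\lesssim1$ signs makes the two classes equal in size. We keep one class. This changes the empirical measure of $S$ by $\lesssim(1+m+b)^{1/2}/n$.

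Summing over the steps shows first that every box has error $\lesssim1/N$ at every stage. For the set $S$ of the statement we therefore have $b\lesssim np+n/N$ when $n$ points are left. Summing once more over $n=2N,4N,\dots$ proves the lemma. ■

**Proof of Theorem 5**
We may assume that $N$ is large.

*Step 1: rounding.* For each $j$ draw $A_j\in\eta\mathbb Z$ with

$$\mathbb P(A_j=a\mid X)=\psi((X_j-a)/\eta),$$

and put $V_j=v_j(A_j,X')$.

Suppose $|A_j|\le R+1$ and $X'\in Q$. In the partition belonging to $(j,A_j)$, let $\Omega$ be the set containing $X'$, let $I_j\ge1$ be its index, and let $n=\lceil M/g\rceil$. Draw $U_j$ from $\rho_{n,V_j}$ and put $\tilde X_j=A_j+\eta U_j$. In all other cases put $I_j=0$ and $\tilde X_j=X_j$.

The event $\Gamma=\{X\in[-R,R]^d\}$ has probability at least $1-1/N$. On $\Gamma$ we have

$$|\tilde X-X|\le C\eta,\qquad|V|\lesssim1,\qquad|V-v(X)|+|V-v(\tilde X)|\lesssim\eta, \tag{8}$$

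and the vector $Z=\tilde X-\eta V$ satisfies

$$Z_j\in A_j+(\eta/n)\mathbb Z. \tag{9}$$

For given $\varepsilon$ and $t$ write

$$\tau=\varepsilon+\eta,\qquad Y=\tilde X+\varepsilon V=Z+\tau V,\qquad Y^0=X+\varepsilon v(X).$$

Call an error *negligible* if it is at most $C\varepsilon^2+CR^C\eta\tau$. Since $R^C\eta\tau\le\varepsilon^2+2R^{2C}\eta^2$, such errors are allowed in the theorem. In particular $\mathbb P(\Gamma^c)$ is negligible.

*Step 2: the difference $\mathbb P(Y\le t)-\mathbb P(Y^0\le t)$ is negligible.* Lemma 1 gives, for $j\ne k$,

$$\begin{aligned}\mathbb P(|Y_j^0-t_j|\le r)&\le C(r+\varepsilon^2),\\ \mathbb P(|Y_j^0-t_j|\le r,\ |Y_k^0-t_k|\le r')&\le C(rr'+\varepsilon^2).\end{aligned} \tag{10}$$

Replace $Y^0$ by $Y$ one coordinate at a time. The $j$–th difference contains the factor $1\{Y_j\le t_j\}-1\{Y_j^0\le t_j\}$, which vanishes on $\Gamma$ unless $|Y_j^0-t_j|\lesssim\eta$. On $\Gamma$, the factor belonging to $k\ne j$ equals $1\{X_k\le t_k\}$ unless $|Y_k^0-t_k|\lesssim\tau$.

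By (10) we may thus replace the product of these other factors by $1_B(X')$, where $B=Q\cap\{x'\le t'\}$. By (8) and (10) we may also replace $Y_j^0$ by $X_j+\varepsilon V_j$, since they differ by $\lesssim\varepsilon\eta$ on $\Gamma$. It remains to estimate

$$\sum_{a\in\eta\mathbb Z}\mathbb E\Big[1\{A_j=a\}\,1_B(X')\big(1\{\tilde X_j+\varepsilon V_j\le t_j\}-1\{X_j+\varepsilon V_j\le t_j\}\big)\Big]. \tag{11}$$

A term vanishes unless $|a|\le R+1$ and $|a-t_j|\lesssim\tau$. Hence there are $\lesssim\tau/\eta$ non–zero terms.

The pair $(A_j,X_j)$ is independent of $X'$, and $\mathbb P(A_j=a)\le C\eta$. The measure

$$\mathbb P\big(A_j=a,\ (X_j-a)/\eta\in dy\big)=\eta\,\pi^{-1/2}e^{-(a+\eta y)^2}\psi(y)\,dy$$

differs from $\mathbb P(A_j=a)\rho$ by at most $C\eta^2$ in total variation. Apply Lemma 3 to each $\Omega$, with $\theta=\varepsilon/\eta$ and $u=(t_j-a)/\eta$. It shows that each term of (11) is $\lesssim\eta^2$ in absolute value. So the sum is $\lesssim\eta\tau$.

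*Step 3: selection of the points.* Let $\nu$ be the law of $(X,A,I,Z,V)\in\mathbb R^{5d}$ conditional on $\Gamma$, and let $T$ be the set of its possible values. Choose $N$ points by Lemma 4. This choice does not involve $\varepsilon$ or $t$.

The set $S=\{Z+\tau V\le t\}$ belongs to $\mathcal S$. Choose $r\lesssim\tau$ with $|Y_j-X_j|\le r$ on $T$ for all $j$, and put $H_j=\{|X_j-t_j|\le r\}$. The boxes $H_j\cap H_k$, $j<k$, have total measure $p\lesssim\tau^2$. Outside them, $S$ is the disjoint union of the box $\{X_k<t_k-r\ \forall k\}$ and of the sets

$$S_j=H_j\cap\{X_k<t_k-r\ \ \forall k\ne j\}\cap\{Z_j+\tau V_j\le t_j\}.$$

Split $S_j$ according to the $\lesssim\tau/\eta$ possible values of $(A_j,I_j)$. For each value, $V_j$ lies in an interval $[w,w+\ell]$ with $\ell\lesssim g$. The inequality $Z_j+\tau V_j\le t_j$ always holds if $Z_j\le t_j-\tau(w+\ell)$, and this part is one box. It never holds if $Z_j>t_j-\tau w$. By (9), at most $1+\tau\ell n/\eta\lesssim M\tau/\eta$ values of $Z_j$ lie in between, and each gives one box.

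Altogether we have used $m\lesssim M\tau^2/\eta^2$ boxes. Lemma 4 and (7) give

$$|\nu_N(S)-\nu(S)|\lesssim\frac{\sqrt M\,\tau}{N\eta}+\frac\tau{\sqrt N}\lesssim\eta\tau .$$

*Step 4: conclusion.* Let $Z^i,V^i$ be the coordinates of the selected points, and put $x^i=Z^i+\eta V^i$. By Lemma 1 and Steps 2 and 3, the distribution function of the points $x^i+\varepsilon V^i$ differs from $G_\varepsilon$ by a negligible amount.

By (8), replacing $V^i$ with $v(x^i)$ moves each point by $\lesssim\varepsilon\eta$. The new distribution function thus lies between two translates of the old one by vectors of this size. Since $G_\varepsilon$ is uniformly Lipschitz, the additional error is negligible. Now use (1). ■

<u>The optimal exponent</u>

**Theorem 6** *Let $d\ge2$, assume (1), and let $P$ be coupled. Then every locally Lipschitz field satisfies*

$$\kappa(v)\le\frac{4d}{4d+1}.$$

*There is a corrector for which equality holds. For this corrector and every $N\ge3$ there are points with*

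$$D(f_\varepsilon,\bar\mu_N^\varepsilon)\le C\big(N^{-4d/(4d+1)}(\log N)^C+\varepsilon^2\big)\qquad\forall\,\varepsilon\in[0,1].$$

**Proof**
Suppose first that some $v_j(a,\cdot)$ is not constant. On a suitable ball it takes all values $w$ of an interval. By the Lipschitz property it stays within $\delta$ of $w$ on a cube of side $c\delta$. So Theorem 4 applies with $s=d$.

Suppose instead that each $v_j$ depends on $x_j$ only, and that some $\kappa>0$ is attainable. Then $\bar\mu_N^0$ converges weakly to $a_0$. Hence $\bar\mu_N^\varepsilon$ converges weakly to the law of $X+\varepsilon v(X)$, which is a product measure. By (1) and (2), $G_\varepsilon$ equals the product of its marginals up to $O(\varepsilon^2)$. Comparing the coefficients of $\varepsilon$ gives $P=\sum_jP_j(x_j)$, a contradiction. Thus $\kappa(v)=0$ in this case, and the first assertion is proved.

Next we observe that a corrector with

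$$|\partial_kv_j|\ge c>0\quad\text{on }\mathbb R^d\qquad\forall\,j\ne k \tag{12}$$

has oscillation order $d$. Take $\Omega=Q$ and $g=1$. Integrate by parts once in each of the $d-1$ variables, using

$$e(\lambda W)=\frac{\partial_k\,e(\lambda W)}{2\pi i\lambda\,\partial_kW}.$$

At each step the boundary terms are treated in the same way in the remaining variables. We obtain boundedly many terms, each with a factor $\lambda^{1-d}$ and an amplitude $\lesssim1$ on $Q$. By Theorem 5 it remains to construct a corrector satisfying (12).

Choose an integer $r\ge1$ with $\deg P\le2r$. We first find a corrector $v^0$ with

$$|\partial_kv_j^0(x)|\le C(1+x_j^2)^r\qquad\forall\,j\ne k. \tag{13}$$

Let $\mathcal F_m$ be the class of smooth functions $q$ with $|\partial^\alpha q|\le C_\alpha(1+|x|)^{m-|\alpha|}$ for all $\alpha$. Put $h=1+\sum_kx_k^{2r}$, so that $1/h\in\mathcal F_{-2r}$. For $q\in\mathcal F_m$ with $m\le2r$ define

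$$w_j=x_j^{2r-1}\frac q{2h}.$$

The field $w$ satisfies (13) because $q/h\in\mathcal F_0$. Moreover

$$q-\mathcal Lw=q/h+\operatorname{div}w\in\mathcal F_{m-2}.$$

Start with $q=P$ and repeat this step $r$ times. The final remainder lies in $\mathcal F_0$. It has Gaussian mean zero, because $P$ and every $\mathcal Lw$ do. Formula (3) represents it as $\mathcal Lw$ for a field with bounded derivatives. The sum of all these fields is the required $v^0$.

Finally put

$$u_j(x)=\sum_{k\ne j}\operatorname{sgn}(k-j)\,x_k\,(1+x_j^2+x_k^2)^r. \tag{14}$$

By antisymmetry $x\cdot u=0$ and $\operatorname{div}u=0$, so $\mathcal Lu=0$. Also $|\partial_ku_j|\ge(1+x_j^2)^r$ for $k\ne j$. Hence $v=v^0+C_2u$ is a corrector, and it satisfies (12) if $C_2$ is large. ■

Simpler correctors can have smaller exponents. For a non–constant univariate polynomial $p$, let $m(p)$ be the largest order to which $p-p(\xi)$ vanishes at a real point $\xi$.

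**Theorem 7** *Let $P$ be coupled and let $v$ be a polynomial corrector.*

*1) We have $\kappa(v)\ge8/9$. Equality holds if some $v_j$ depends on exactly one of the variables other than $x_j$. In particular, equality always holds for $d=2$.*

*2) Suppose $v_j=\sum_kp_{jk}(x_k)$ for every $j$. Let $K_j$ be the set of $k\ne j$ for which $p_{jk}$ is not constant. Then*

$$\kappa(v)=\frac{4s}{4s+1},\qquad s=\min_{j:\,K_j\ne\emptyset}\Big(2+\sum_{k\in K_j}\frac1{m(p_{jk})}-\max_{k\in K_j}\frac1{m(p_{jk})}\Big).$$

**Proof**
Since $P=\mathcal Lv$ is coupled, some $v_j$ depends on a variable other than $x_j$. For $z\ge0$ let $[z]$ be the largest of the numbers $\eta,2\eta,4\eta,\dots$ not exceeding $\min(1,z)$. If there is none, put $[z]=\eta$.

1) We show that $v$ has oscillation order $2$. At a point of $Q$, let $k$ be the first index maximizing $|\partial_kW|$, and let $g=[\,|\partial_kW|\,]$. Then $|\nabla W|\lesssim g$, and $|\partial_kW|\ge g$ if $g>\eta$. Partition $Q$ according to $(k,g)$. By Theorem 2, the image of each part lies in boundedly many intervals of length $\lesssim g$, and we subdivide the part accordingly.

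Each resulting set meets a line parallel to the $k$–th axis in boundedly many intervals, which we may choose so that $\partial_kW$ is monotone on them. Theorem 3 with $r=1$ gives property 2) of Definition 3. Hence $\kappa(v)\ge8/9$ by Theorem 5.

If $v_j$ depends on exactly one other variable, then some $v_j(a,\cdot)$ is a non–constant function of that variable alone. Theorem 4 then applies with $s=2$.

2) Fix $j$. For $k\in K_j$ divide $[-R,R]$ into $\lesssim1$ intervals on which $p_{jk}'$ is monotone and $g_k=[\,|p_{jk}'|\,]$ is constant. Let the sets $\Omega$ be the resulting product boxes, with $g=\max_kg_k$. If $K_j$ is empty, take $\Omega=Q$ and $g=\eta$. Property 1) of Definition 3 is clear.

Let $g>\eta$. The integral in property 2) factorizes. By Theorem 3, a factor with $g_k=g$ is $O((g|\lambda|)^{-1})$.

Every other factor with $k\in K_j$ is $O(|\lambda|^{-1/m(p_{jk})})$. Indeed, near each real zero of $p_{jk}'$ a derivative of order at most $m(p_{jk})$ is bounded away from zero. Elsewhere $p_{jk}'$ is piecewise monotone and bounded away from zero. Thus $v$ has oscillation order $s$, and Theorem 5 applies.

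For the converse take $j$ attaining the minimum, and $k_0\in K_j$ with $m(p_{jk_0})$ minimal. We build the box of Theorem 4 from the following intervals:

- for $k\in K_j\setminus\{k_0\}$, an interval of length $c\delta^{1/m(p_{jk})}$ around a point of maximal order of $p_{jk}$;
- for $k\notin K_j\cup\{j\}$, the interval $[0,1]$;
- for $k_0$, an interval of length $c\delta$ whose centre ranges over $[0,1]$.

On this box $v_j(0,\cdot)$ stays within $\delta$ of its value at the centre, and these values fill an interval. The volume is $c'\delta^{s-1}$. ■

<u>Discrete velocities</u>

The loss in Theorem 6 disappears if nearby points may have very different first order terms. We represent the flux $a_0v$ by constant velocities, in the manner of the discrete velocity models of kinetic theory.

**Theorem 8** *Assume (1), with an arbitrary polynomial $P$. For every $N\ge3$ there are points $x^i$ and vectors $w^i$ such that, for all $\varepsilon\in[0,1]$,*

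$$D\Big(f_\varepsilon,\frac1N\sum_{i=1}^N\delta_{x^i+\varepsilon w^i}\Big)\le C\Big(\frac{(\log N)^{d-1}(\log\log N)^d}N+\varepsilon^2\Big).$$

**Proof**
Let $v$ be a polynomial corrector of degree at most $m$. Choose a uniformly Lipschitz partition of unity $(\phi_l)_{l\ge0}$ on $\mathbb R$ such that $\phi_0$ is supported in $|y|\le1$, and $\phi_l$ in $2^{l-2}\le|y|\le2^l$ for $l\ge1$. For a label $b=(l,\sigma)$ with $\sigma\in\{-1,1\}^m$ put

$$g_b(y)=\frac{e^{-y^2}}{\sqrt\pi}\,\phi_l(y)\prod_{r=1}^m\frac{1+\sigma_r(y/2^l)^r}2,\qquad\xi_0(b)=1,\qquad\xi_r(b)=\sigma_r2^{lr}.$$

Then $g_b\ge0$, and $\sum_b\xi_r(b)g_b(y)=y^re^{-y^2}/\sqrt\pi$ for $0\le r\le m$.

For $\mathbf b=(b_1,\dots,b_d)$ let $g_{\mathbf b}(x)=\prod_kg_{b_k}(x_k)$. Let $w_{\mathbf b}$ be the vector obtained from $v$ by replacing each monomial $\prod_kx_k^{r_k}$ with $\prod_k\xi_{r_k}(b_k)$. Then

$$\sum_{\mathbf b}g_{\mathbf b}=a_0,\qquad\sum_{\mathbf b}w_{\mathbf b}\,g_{\mathbf b}=a_0v .$$

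Let $l$ be the largest level occurring in $\mathbf b$. We have $|w_{\mathbf b}|\le C2^{ml}$, and the gradient of $F_{\mathbf b}(t)=\int_{x\le t}g_{\mathbf b}$ has Lipschitz constant at most $C\exp(-c4^l)$. Taylor's formula therefore gives, uniformly in $t$,

$$\sum_{\mathbf b}F_{\mathbf b}(t-\varepsilon w_{\mathbf b})=\int_{x\le t}\big(a_0-\varepsilon\operatorname{div}(a_0v)\big)dx+O(\varepsilon^2)=G_\varepsilon(t)+O(\varepsilon^2). \tag{15}$$

The labels with $2^l>4\sqrt{\log N}$ have total mass $O(1/N)$, and we discard them. There remain $O((\log\log N)^d)$ labels. Choose integers $N_{\mathbf b}\ge0$ with sum $N$ and

$$\sum_{\mathbf b}\Big|N_{\mathbf b}-N\int g_{\mathbf b}\Big|\le C(\log\log N)^d .$$

For each label with $N_{\mathbf b}>0$, take a Hammersley set of $N_{\mathbf b}$ points. Transform it by the one–dimensional inversion principle for the normalized factors of $g_{\mathbf b}$, and give all these points the velocity $w_{\mathbf b}$.

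The counting error of this class is $O((\log N)^{d-1})$ by [9, Chapter 3]. The class is only translated as $\varepsilon$ varies, so the same bound holds for every $\varepsilon$. Summing over the labels and using (15) and (1) completes the proof. ■

## 4 An Example

We take $d=3$ and the Chapman–Enskog perturbation for a heat flux in the first coordinate direction. As in the test problem of [11], a square keeps the density non–negative:

$$f(x;\varepsilon)=c_\varepsilon\Big(1+\frac\varepsilon2P(x)\Big)^2a_0(x),\qquad P(x)=x_1\Big(|x|^2-\frac52\Big).$$

The normalizing constant is $c_\varepsilon=1+O(\varepsilon^2)$, so (1) holds. The polynomial $P$ is coupled. Direct computation shows that $\mathcal Lv=P$ for each of the fields

$$v^{\rm I}=\Big(\frac{x_1^2}2-\frac14,\ \frac{x_1x_2}2,\ \frac{x_1x_3}2\Big),\qquad v^{\rm II}=\frac16\nabla P,$$

$$v^{\rm III}=\Big(\frac{|x|^2}2-\frac34,\ 0,\ 0\Big),\qquad v^{\rm IV}=v^{\rm I}+u,$$

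where $u$ is given by (14) with $r=1$. The fields $v^{\rm I}$ and $v^{\rm III}$ have the triangular form of the inversion principle, with $x_1$ generated first and last, respectively.

The second components of $v^{\rm I}$ and $v^{\rm II}$ are multiples of $x_1x_2$, so part 1) of Theorem 7 applies to both. For $v^{\rm III}$, part 2) gives $s=5/2$. For $v^{\rm IV}$ and $k\ne j$ we have

$$|\partial_kv_j^{\rm IV}|\ge1+x_j^2-\frac{|x_j|}2\ge\frac{15}{16},$$

which is (12). Table I collects the resulting exponents.

TAB. I. Exact exponents for the Chapman–Enskog density in $\mathbb R^3$.

| First order term | Exponent |
|---|---|
| $v^{\rm I}$: triangular, $x_1$ first | $8/9$ |
| $v^{\rm II}$: gradient field | $8/9$ |
| $v^{\rm III}$: triangular, $x_1$ last | $10/11$ |
| $v^{\rm IV}$: optimal among locally Lipschitz fields | $12/13$ |
| discrete velocities of Theorem 8 | $1$ |

**Remark 2** All five expansions reproduce the distribution function up to $O(\varepsilon^2)$. They differ in how well they can be discretized, and even the order of the coordinates in the inversion principle changes the exponent. For coupled $P$ and a general polynomial corrector in dimension $d\ge3$, Theorems 6 and 7 give $8/9\le\kappa(v)\le4d/(4d+1)$. We have no formula covering every such field.
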